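# How Far Can Muon Precondition? The Exponent 3/7 under Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a noisy optimum, Muon's mean update is a gradient step whose preconditioner is determined by the gradient noise. Recent analyses predict that this replaces the condition number $\kappa$ of SGD by $\sqrt\kappa$. We determine how far the prediction can be improved in softmax associative memory with $K$ queries, $K$ answers and arbitrary label distributions, using the exact polar factor and the exact categorical covariance. We first construct label distributions on which Muon's condition number is $O(\kappa^{3/7}+\sqrt{\kappa/K})$. Muon can therefore be polynomially better conditioned than an update that whitens the gradient by its true covariance. We then prove that the construction is optimal up to a constant when $K\le\kappa^{1/7}$, and up to logarithms when $K$ exceeds a fixed power of $\kappa$. The best exponent for wide memories is thus exactly $3/7$. The lower bound rests on a three-scale inequality for the vector Dyson equation that holds for every variance profile.

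## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix by the polar factor of its gradient or momentum. Close to a minimizer, that input is mostly sampling noise, and the mean update is linear in the displacement to first order. Chen et al. (2026) showed that the resulting preconditioner is scalar when the noise is isotropic Gaussian. For associative memory with label noise, they used a covariance closure to predict that a task of frequency $p$ contracts at a rate proportional to $\sqrt p$, against $p$ for SGD.

The same exponent appears in matrix regression (Paquette et al., 2026). It is also the exponent of exact whitening: if the noise covariance equals the Hessian $H$, then preconditioning by $H^{-1/2}$ leaves $H^{1/2}$. This makes $1/2$ the natural candidate for a limit, and leads to our question.

> **Q:** *How much of the condition number can Muon remove under label noise?*

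**The square root can be beaten.** We construct a memory with two groups of queries and two groups of answers, in which rare queries are relatively more likely to have rare answers. Muon concentrates part of its update in the small block where the two rare groups meet. Its condition number is $O(\kappa^{3/7})$ once $K\ge\kappa^{1/7}$.

**The improvement stops at $3/7$.** In a sufficiently wide memory, no label distribution gives a smaller exponent, however many frequency levels it has.

**Both shape and labels matter.** Layers that are far from square cannot beat $\sqrt\kappa$ by more than a constant factor. Under the symmetric label noise of Chen et al., the square-root dependence on task frequency cannot be improved at all.

We contribute the following.

- **An explicit construction** with condition number $O(\kappa^{3/7}+\sqrt{\kappa/K})$ (Theorem 4.1).
- **Matching lower bounds** for narrow and wide memories (Proposition 3.1 and Theorem 4.2).
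- **An inequality for the vector Dyson equation** that relates its solution at three scales, with an absolute constant (Proposition 4.3).

Like the prediction they address, these results concern the mean update in the local, large-batch regime.

## 2 Related Work

**Muon under noise.** Chen et al. (2026) and Xie (2026) compute the mean response under isotropic Gaussian noise, and both give the Gaussian score formula for a general covariance. We start from that formula and from the local limit in Theorem E.1 of Chen et al. The closest quantitative result is Theorem 4.1 of Paquette et al. (2026). For regression with one isotropic side, it bounds the large-batch drift of every mode by a multiple of the square root of its eigenvalue, with a matching bound for suitably packed modes. Their analysis also expresses the drift as a resolvent integral. Our construction uses a covariance that does not factor into a row part and a column part.

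**Preconditioning and associative memory.** Ma et al. (2026) establish preconditioning benefits in deterministic matrix problems. Li et al. (2026) analyze full-batch Muon in associative memory, and Kim et al. (2026) study storage capacity. These works do not concern the linear response at a noisy optimum.

**Variance profiles.** The vector Dyson equation, its variational form and its associated substochastic matrix are standard tools (Ajanki et al., 2019). So is its derivation by Gaussian integration by parts (see Cook et al., 2018). Krüger and Renfrew (2021) determine the power laws of its solution near zero for a fixed block profile, with constants depending on the profile. We need estimates that are uniform over profiles. To our knowledge, Proposition 4.3 is new.

## 3 Preliminaries

### 3.1 Notation

The matrix $\operatorname{msgn}(Z)$ is obtained from $Z$ by setting its nonzero singular values to one. We write $\|\cdot\|_*$ for the nuclear norm, $Z^+$ for the pseudoinverse and $\langle f\rangle$ for the average of the entries of a vector. Products and quotients of vectors are entrywise. Let $\mathcal V=\mathbf 1^\perp\subset\mathbb R^K$, with orthogonal projector $P$. The letters $c,C,C_0$ denote positive absolute constants, with $C_0$ sufficiently large.

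### 3.2 Associative memory and the local response

We use the model of Chen et al., allowing any positive label distribution. The embeddings are orthonormal, so we work in task coordinates. A *table* $T$ gives the probability $T_{ij}>0$ of observing answer $i$ together with query $j$. Put $p_j=\sum_iT_{ij}$ and $d_j=Te_j/p_j$. The loss is
$$\mathcal L(W)=-\sum_{i,j}T_{ij}\log\operatorname{softmax}(We_j)_i .$$
Gradient columns lie in $\mathcal V$, and all operators below act on $\mathcal V^K$. At a minimizer $W^*$, the Hessian $H$ acts on column $j$ by
$$H_j=p_j\bigl(\operatorname{diag}(d_j)-d_jd_j^\top\bigr).$$
It is also the covariance of a one-sample gradient.

Let $Z$ have independent columns $z_j\sim N(0,H_j)$, and let $\widehat G_B$ be the gradient on a batch of size $B$. The central limit theorem gives $\sqrt B\,\widehat G_B(W^*+A/\sqrt B)\Rightarrow HA+Z$. On $\mathcal V^K$, the polar map is bounded and is continuous at matrices of rank $K-1$. Hence, as in Theorem E.1 of Chen et al.,
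$$\lim_{B\to\infty}\mathbb E\operatorname{msgn}\bigl(\widehat G_B(W^*+A/\sqrt B)\bigr)=RHA+O(\|A\|_F^3),$$
where $R$ is the derivative at zero of the smooth odd map $X\mapsto\mathbb E\operatorname{msgn}(Z+X)$.

At learning rate $\eta$, Muon's contraction coefficients are therefore the eigenvalues of $\eta\sqrt B\,RH$, which are positive by Lemma A.1. Those of SGD are the eigenvalues of $\eta H$. We compare
$$\kappa=\frac{\lambda_{\max}(H)}{\lambda_{\min}(H)}
\qquad\text{and}\qquad
\kappa_{\rm M}=\frac{\lambda_{\max}(RH)}{\lambda_{\min}(RH)} .$$
Neither ratio changes when the noise or the Hessian is rescaled. In particular, frozen-state momentum, which rescales the Gaussian noise, leaves $\kappa_{\rm M}$ unchanged.

### 3.3 Warmup: the square root is a barrier in fixed dimension

**Proposition 3.1 (Dimension-dependent bound).** *Every table satisfies $\kappa_{\rm M}\ge\frac1{4\pi}\sqrt{\kappa/K}$.*

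An exponent below $1/2$ thus requires $K$ to grow with $\kappa$, and a fixed-dimensional analysis cannot detect it. The proof is in Appendix A.

## 4 Beyond the Square Root in Associative Memory

### 4.1 Four blocks: the exponent 3/7 is attained

Given $K$ and $\kappa$, set $\nu=\lceil K\kappa^{-1/7}\rceil$ and $L=K/\nu$. Let $T_{ij}$ be proportional to the following values.

| | $K-3\nu-1$ frequent queries | $3\nu+1$ rare queries |
|---|---|---|
| $K-6\nu$ common answers | $\kappa$ | $\sqrt{\kappa L}$ |
| $6\nu$ rare answers | $L^2$ | $1$ |

**Theorem 4.1 (Construction).** *For all $K,\kappa\ge C_0$, this table has Hessian condition number exactly $\kappa$, and*
$$\kappa_{\rm M}\le C\sqrt{\kappa/L}\le C\bigl(\kappa^{3/7}+\sqrt{\kappa/K}\bigr).$$

Exact whitening gives $\sqrt\kappa$ on the same problem. So does SignSGD in the eigenbasis of $H$, whose response is $\sqrt{2/\pi}\,H^{-1/2}$.

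Informally, the mechanism is as follows. The dominant noise block has slightly more columns than rows, so it has a kernel of dimension $3\nu$. This kernel absorbs half of the rare-answer directions, and the polar map pairs the other half with the rare queries. The update then has entries of size $\nu^{-1/2}$ in the rare corner, a factor $\sqrt L$ above the uniform size $K^{-1/2}$. The two off-diagonal frequencies are chosen so that their blocks keep pace with the corner.

The cost is that eliminating the dominant block sends noise of variance about $L^{7/2}/\sqrt\kappa$ into the corner. This must not exceed the corner's own variance, which requires $L\le\kappa^{1/7}$. Appendix B gives the proof.

### 4.2 Wide memories: the exponent 3/7 is optimal

A construction with more blocks might avoid that cost. The next theorem shows that it cannot improve the exponent.

**Theorem 4.2 (Lower bound).** *Every table with $K\ge C_0\kappa^{25}$ satisfies*
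$$\kappa_{\rm M}\ge\frac{c\,\kappa^{3/7}}{\log^{10/7}(2\kappa)} .$$

Together, the three results determine the infimum over all tables with given $K$ and $\kappa\ge C_0$:
$$\inf_T\kappa_{\rm M}=\begin{cases}\Theta\bigl(\sqrt{\kappa/K}\bigr),&C_0\le K\le\kappa^{1/7},\\[2pt] \kappa^{3/7+o(1)},&K\ge C_0\kappa^{25}.\end{cases}$$
We have not optimized the exponent $25$. Between the two ranges Theorem 4.1 still applies, but we do not prove a matching lower bound.

The proof bounds Muon's response by a sum over singular-value scales $t$. Each term is governed by the positive solution $m(t)$ of the vector Dyson equation
$$\frac1{m(t)}=t+\mathcal S\,m(t), \tag{1}$$
where $\mathcal S$ is built from $T$. The main step is a constraint linking different scales.

**Proposition 4.3 (Three-scale inequality).** *For every symmetric matrix $\mathcal S$ with nonnegative entries and all $0<t_1\le t_2\le t_3$,*
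$$\Bigl\langle m(t_1)\,\frac{m(t_3)^2}{m(t_2)^2}\Bigr\rangle\le4\,\langle m(t_1)\rangle .$$

Here is how the exponent arises, ignoring logarithms. Normalize the largest entry of the table to one, and let $\mu$ be the correspondingly normalized slowest rate. The smallest entry selects a scale $\theta$ at which $\langle m(\theta)\rangle\lesssim1/\mu$. At that scale, most coordinates of $m$ have fallen to at most a fraction $\varepsilon=1/(\kappa\mu^2)$ of their peak over larger scales. Proposition 4.3 implies that such a fall requires $\langle m(\theta)\rangle\gtrsim\varepsilon^{-3}$. Hence $\mu^7\lesssim\kappa^{-3}$. Appendices C and D give the proof.

### 4.3 Symmetric labels and rectangular layers: the square root returns

**Proposition 4.4 (Two square-root barriers).**

**(i) Symmetric label noise.** *If $d_j=(1-\alpha)e_j+(\alpha/K)\mathbf 1$ with $0<\alpha<1$, then $\kappa_{\rm M}\ge\sqrt{p_{\max}/p_{\min}}$.*

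**(ii) Rectangular layers.** *For any table with $n_1+1$ answers and $n_2$ queries, where $|n_1-n_2|\ge2$,*
$$\kappa_{\rm M}\ge\frac1{4\pi}\sqrt{\frac{|n_1-n_2|-1}{\max(n_1,n_2)}\,\kappa}.$$

Part (i) shows, without a closure, that the frequency exponent predicted by Chen et al. cannot be lowered in their model. The gain in Theorem 4.1 is measured against the full condition number of SGD, which also reflects imbalance among answers. By part (ii), an unbounded gain over $\sqrt\kappa$ requires a nearly square layer. Both parts are proved in Appendix A.

## 5 Conclusion

Label noise can give Muon a better condition number than exact whitening, although Muon never estimates a covariance. In wide associative memories, the best possible exponent is $3/7$. It remains open whether the lower bound holds at intermediate widths, and whether non-orthogonal embeddings allow a smaller exponent. Our results do not bound the stationary fluctuations of the iterates.

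## References

- O. Ajanki, L. Erdős and T. Krüger. Quadratic vector equations on complex upper half-plane. *Memoirs of the AMS* 261, 2019.
- X. Chen, B. Li, L. Wang and P. Lu. When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728, 2026.
- N. Cook, W. Hachem, J. Najim and D. Renfrew. Non-Hermitian random matrices with a variance profile (I). *Electronic Journal of Probability* 23, 2018.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
- J. Kim, E. Nichani, D. Wu, A. Bietti and J. D. Lee. Sharp capacity scaling of spectral optimizers in learning associative memory. arXiv:2603.26554, 2026.
- T. Krüger and D. Renfrew. Singularity degree of structured random matrices. arXiv:2108.08811, 2021.
- B. Li, K. Wang, H. Zhong, P. Lu and L. Wang. Muon in associative memory learning: Training dynamics and scaling laws. arXiv:2602.05725, 2026.
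- J. Ma, Y. Huang, Y. Chi and Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474, 2026.
- E. Paquette, N. Marshall, L. Benigni, G. Wang, A. Agarwala and C. Paquette. Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552, 2026.
- X. Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861, 2026.

# Appendix

**Guide to the appendices.** Appendix A derives formulas for $R$ and proves Propositions 3.1 and 4.4. Appendix B analyzes the construction. Appendix C proves the deterministic inequalities behind the lower bound, and Appendix D applies them at finite $K$.

We use two standard Gaussian facts.

- **(G1)** If $X$ is a standard Gaussian $n\times(n+k)$ matrix with $k\ge2$, then $\mathbb E\|X^+\|_F^2=n/(k-1)$.
- **(G2)** If $f$ is an $a$-Lipschitz function of a Gaussian vector with covariance at most $\sigma^2I$, then $\operatorname{Var}f\le a^2\sigma^2$ and $\mathbb P(f\le\mathbb Ef-x)\le e^{-x^2/(2a^2\sigma^2)}$ for $x\ge0$.

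## A Response Formulas: Proofs of Propositions 3.1 and 4.4

In this appendix, $Z$ is any $n_1\times n_2$ matrix with independent columns $z_j\sim N(0,H_j)$, where $H_j\succ0$, and $\bar n=\max(n_1,n_2)$. After choosing an orthonormal basis of $\mathcal V$, the square memory is the case $(K-1)\times K$.

Let $U=\operatorname{msgn}(Z)$, and let $Z_{-j}$ be $Z$ with column $j$ removed. For $t>0$ define
$$\widehat V=t(ZZ^\top+t^2)^{-1},\qquad \widehat w_j=t\,[(Z^\top Z+t^2)^{-1}]_{jj},$$
$$G=(ZZ^\top+t^2)^{-1}Z,\qquad M_j=(Z_{-j}Z_{-j}^\top+t^2)^{-1}.$$
Write $U_j$ and $G_j$ for the $j$th columns of $U$ and $G$.

**Lemma A.1.** *The operator $R$ acts on column $j$ by a symmetric matrix $R_j=\frac2\pi\int_0^\infty R_j(t)\,dt$, where*
$$R_jH_j=\mathbb E[U_jz_j^\top],\qquad R_j(t)H_j=\mathbb E[G_jz_j^\top],\qquad \operatorname{tr}(R_j(t)H_j)\le1, \tag{2}$$
$$R_j(t)=\mathbb E\bigl[\widehat w_j\widehat V-G_jG_j^\top\bigr]\succeq\mathbb E\,\frac{M_j}{1+3\operatorname{tr}(H_jM_j)} . \tag{3}$$
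*Moreover,*
$$R_j\succeq\frac{I}{4\pi\sqrt{\bar n\lambda_{\max}(H)}},\qquad \lambda_{\max}(RH)\ge\frac1{4\pi}\sqrt{\lambda_{\max}(H)/\bar n}. \tag{4}$$

*Proof.* Differentiating the Gaussian density gives $RX=\mathbb E[U\langle H^{-1}X,Z\rangle_F]$. Changing the sign of one column of $Z$ preserves its law and changes the sign of the same column of $U$. So $R$ is block diagonal and $R_jH_j=\mathbb E[U_jz_j^\top]$.

The singular value decomposition gives $U=\frac2\pi\int_0^\infty G\,dt$, with $\int_0^\infty\|G\|_*\,dt\le\pi\bar n/2$. Defining $R_j(t)$ by (2), we obtain the integral formula from Fubini's theorem.

Put $q=z_j^\top M_jz_j$. The Sherman–Morrison formula gives
$$G_j=\frac{M_jz_j}{1+q},\qquad t\widehat w_j=\frac1{1+q},\qquad \frac{\partial G_j}{\partial z_j}=\widehat w_j\widehat V-G_jG_j^\top .$$
The trace in (2) is thus $\mathbb E[q/(1+q)]\le1$, and Gaussian integration by parts gives the identity in (3).

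Next write $(1+q)^{-1}=\int_0^\infty e^{-x(1+q)}dx$ and integrate over $z_j$:
$$R_j(t)=\mathbb E\int_0^\infty e^{-x}\det(I+2xH_jM_j)^{-1/2}\,(M_j^{-1}+2xH_j)^{-1}\,dx .$$
Let $a=\operatorname{tr}(H_jM_j)$. The determinant factor is at least $e^{-xa}$. Since $H_j\preceq aM_j^{-1}$, the last factor is at least $e^{-2xa}M_j$. Integrating in $x$ proves the inequality in (3).

Finally, if $t^2\ge\bar n\lambda_{\max}(H)$, then $a\le1$, and Jensen's inequality gives $\mathbb EM_j\succeq I/(2t^2)$. Hence $R_j(t)\succeq I/(8t^2)$ on this range, and (4) follows. ∎

**Lemma A.2.** *Let $x$ be Gaussian with any mean and covariance at least $\sigma^2I$. Let $0\preceq\Pi\preceq I$, $a=\operatorname{tr}\Pi$ and $q=x^\top\Pi x$. Then*
$$\mathbb Eq^{-1}\le\frac1{\sigma^2(a-2)}\quad(a>2),\qquad \mathbb Eq^{-2}\le\frac1{\sigma^4(a-2)(a-4)}\quad(a>4).$$

*Proof.* Write $x=x'+\sigma g$ with $g$ standard Gaussian and independent of $x'$. Conditioning on $x'$ and using concavity of the logarithm gives
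$$\mathbb Ee^{-yq}\le\det(I+2y\sigma^2\Pi)^{-1/2}\le(1+2y\sigma^2)^{-a/2}.$$
Integrate over $y>0$ against $dy$ and against $y\,dy$. ∎

**Proof of Proposition 3.1.** Choose $j$ and a unit vector $u$ with $H_ju=\lambda_{\min}(H)u$. The matrix $R_jH_j$ is similar to $H_j^{1/2}R_jH_j^{1/2}$, so
$$\lambda_{\min}(RH)\le\lambda_{\min}(H)\,u^\top R_ju. \tag{5}$$
By (2), the right side equals $\mathbb E[(u^\top U_j)(u^\top z_j)]\le\sqrt{\lambda_{\min}(H)}$. Combine this with (4). ∎

**Proof of Proposition 4.4.** (i) Let $\xi_j=z_j/\sqrt{p_j}$ and $\Phi(\sigma)=\mathbb E\|[\sigma_1\xi_1,\dots,\sigma_K\xi_K]\|_*$. This function is convex. It is also symmetric, because relabeling queries and answers together preserves the law of $[\xi_1,\dots,\xi_K]$.

The nuclear norm is differentiable at matrices of full rank. So (2) gives $\partial_j\Phi=\operatorname{tr}(R_jH_j)/\sqrt{p_j}$ at $\sigma=\sqrt p$. Monotonicity of $\nabla\Phi$, applied to $\sigma$ and to $\sigma$ with two coordinates exchanged, yields $(\sigma_i-\sigma_j)(\partial_i\Phi-\partial_j\Phi)\ge0$. Thus, for $p_i>p_j$,
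$$\kappa_{\rm M}\ge\frac{\operatorname{tr}(R_iH_i)}{\operatorname{tr}(R_jH_j)}\ge\sqrt{p_i/p_j}.$$

(ii) Let $u$ be a unit vector. If $n_2>n_1$, use $\widehat w_j\le1/t$ in (3) and integrate:
$$u^\top R_ju\le\mathbb E\,u^\top(ZZ^\top)^{-1/2}u\le\bigl(\mathbb E\,u^\top(ZZ^\top)^{-1}u\bigr)^{1/2}.$$
The last quadratic form is the inverse squared distance from $Z^\top u$ to the row space of $(I-uu^\top)Z$. If $n_1>n_2$, use $\widehat V\preceq I/t$ instead. This gives the same bound with the distance from $z_j$ to the span of the other columns.

In each case the subspace has codimension $|n_1-n_2|+1$, and the vector has conditional covariance at least $\lambda_{\min}(H)I$. Lemma A.2 gives
$$u^\top R_ju\le\bigl[\lambda_{\min}(H)(|n_1-n_2|-1)\bigr]^{-1/2}.$$
Now apply (5) and (4). ∎

## B The Four-Block Table: Proof of Theorem 4.1

The definition of $L$ gives $L^7\le\kappa$ and $1/L\le\kappa^{-1/7}+1/K$. This proves the second inequality of the theorem, and lets us assume $L\ge12$.

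**Diagonalization.** Let $s_{ab}$, for $a,b\in\{1,2\}$, be the four values in the table, and rescale $H$ to these units. Let $J_1$ and $J_2$ be the sets of frequent and rare queries, and put $n=K-6\nu-1$. For $j\in J_b$, the matrix $H_j$ has three invariant subspaces, which do not depend on $j$:

- The zero-sum vectors supported on common answers have dimension $n$ and eigenvalue $s_{1b}$.
- The zero-sum vectors supported on rare answers have dimension $6\nu-1$ and eigenvalue $s_{2b}$.
- The remaining direction of $\mathcal V$ has eigenvalue $Ks_{1b}s_{2b}/((n+1)s_{1b}+6\nu s_{2b})$, which lies in $[s_{2b},2s_{2b}]$.

Hence $\lambda_{\max}(H)=\kappa$ and $\lambda_{\min}(H)=1$.

In a common eigenbasis, $Z$ has independent entries, whose variances we denote by $\sigma_{ij}^2$. Let $I_1$ be its first $n$ rows and $I_2$ the other $6\nu$. Changing the signs of rows in (2) shows that each $R_j$ is diagonal. The eigenvalues of $RH$ are therefore
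$$\mu_{ij}=\sigma_{ij}^2(R_j)_{ii}=\mathbb E[Z_{ij}U_{ij}].$$
Since $K=L\nu$, it suffices to prove
$$c/\sqrt\nu\le\mu_{ij}\le\sqrt{2\kappa/K}. \tag{6}$$

**The upper bound.** The columns in $J_b$ are exchangeable, and each row of $U$ has norm at most one. By Cauchy–Schwarz, $\mu_{ij}^2\le\sigma_{ij}^2/|J_b|$. This is at most $2\kappa/K$ for $b=1$, and at most $\sqrt{\kappa L}\,L/K\le\kappa/K$ for $b=2$.

**The lower bound on $I_1$.** Here $\sigma_{ij}^2\ge\sqrt{\kappa L}$, so (4) gives $\mu_{ij}\ge1/(4\pi\sqrt\nu)$.

**The lower bound on $I_2$.** Fix $i\in I_2$ and a column $j$. Put $\Lambda=L$ if $j\in J_1$ and $\Lambda=1$ if $j\in J_2$. Write
$$Z_{-j}=\begin{pmatrix}Z_{11}&Z_{12}\\ Z_{21}&Z_{22}\end{pmatrix},\qquad D=Z_{21}Z_{11}^+,\qquad M=M_j .$$
The block $Z_{11}$ has size $n\times(n+k)$ with $k\in\{3\nu-1,3\nu\}$. By (G1),
$$\mathbb E\|Z_{11}^+\|_F^2\le L/\kappa,\qquad \mathbb E\|D\|_F^2\le12\nu L^3/\kappa .$$
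We claim that for every $t\ge\Lambda\sqrt\nu$,
$$\mathbb E\operatorname{tr}(H_jM)\le38\Lambda,\qquad \mathbb E[1/M_{ii}]\le133\,t^2. \tag{7}$$

*First estimate.* Every vector $x=(x_1,x_2)$, split according to $I_1,I_2$, satisfies
$$x_1=(Z_{11}^+)^\top(Z_{11}^\top x_1+Z_{21}^\top x_2)-D^\top x_2 .$$
Given $Z$, take $x\sim N(0,M)$. Then $Z_{-j}^\top x$ has covariance at most $I$, and $x_2$ has covariance at most $t^{-2}I$. It follows that
$$\sum_{a\in I_1}M_{aa}\le2\|Z_{11}^+\|_F^2+2t^{-2}\|D\|_F^2 .$$
The rows in $I_2$ contribute at most $12\nu\Lambda^2/t^2\le12$ to $\operatorname{tr}(H_jM)$. So for $j\in J_b$,
$$\mathbb E\operatorname{tr}(H_jM)\le\frac{s_{1b}}{\kappa}\Bigl(2L+\frac{24L^3}{\Lambda^2}\Bigr)+12 .$$
For $b=1$ this equals $26L+12$. For $b=2$ it is at most $26L^{7/2}/\sqrt\kappa+12\le38$.

*Second estimate.* We construct an approximate left null vector of $Z_{-j}$. Let the columns of $O$ be an orthonormal basis of $\ker Z_{11}$, and put $Y=Z_{21}O$, of size $6\nu\times k$. The rows of $Z_{21}$ are independent isotropic Gaussians. Hence $Y$ is independent of $(Z_{11},D)$ and has independent entries, with row-dependent variances in $[L^2,2L^2]$.

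Let $y$ be row $i$ of $Y$, and let $Y'$ consist of the other rows. Define $x_2$ to have entry $1$ at $i$ and entries $-(Y'^+)^\top y$ elsewhere. Put $x_1=-D^\top x_2$. Then $Y^\top x_2=0$, and so
$$Z_{11}^\top x_1+Z_{21}^\top x_2=OY^\top x_2=0 .$$
By (G1) and independence,
$$\mathbb E\|x_2\|^2\le1+\frac{2k}{6\nu-k-2}\le7,\qquad \mathbb E\|x_1\|^2\le\frac{14L^3}{\kappa}.$$
The vector $x=(x_1,x_2)$ is independent of $Z_{12}$ and $Z_{22}$, which have at most $4\nu$ columns. Therefore
$$\mathbb E\|Z_{-j}^\top x\|^2\le4\nu\Bigl(\frac{14L^{7/2}}{\sqrt\kappa}+14\Bigr)\le112\,\nu .$$
Since $x_i=1$, Cauchy–Schwarz gives $1/M_{ii}\le x^\top M^{-1}x=\|Z_{-j}^\top x\|^2+t^2\|x\|^2$. This proves (7).

*Integration.* The function $(a,b)\mapsto1/(ab)$ is convex for $a,b>0$. So (3) and (7) give $(R_j(t))_{ii}\ge c/(\Lambda t^2)$ for $t\ge\Lambda\sqrt\nu$. As $\sigma_{ij}^2\ge\Lambda^2$,
$$\mu_{ij}\ge c\Lambda^2\int_{\Lambda\sqrt\nu}^\infty\frac{dt}{\Lambda t^2}=\frac c{\sqrt\nu}.$$
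This proves (6) and the theorem. ∎

## C Inequalities for the Dyson Equation

Equation (1) has a unique positive solution, because $\log m$ is the critical point of the strictly convex, coercive function
$$x\mapsto\tfrac12\sum_{a,b}\mathcal S_{ab}e^{x_a+x_b}+\sum_a(te^{x_a}-x_a).$$

### C.1 Proof of Proposition 4.3

Put $F_{ab}=m_a(t_2)\mathcal S_{ab}m_b(t_2)$ and $u=t_2m(t_2)>0$. The matrix $F$ is symmetric and nonnegative, and $F\mathbf 1=\mathbf 1-u$. Hence $(I-F)^{-1}=\sum_{k\ge0}F^k$ has nonnegative entries.

For $\lambda>0$, let $r=m(\lambda t_2)/m(t_2)$. Equation (1) becomes
$$r^{-1}-Fr=\lambda u .$$
Using this identity,
$$0\le\sum_bF_{ab}\bigl(r_ar_b^{1/2}-r_b^{-1/2}\bigr)^2=(Fr^{-1})_a-r_a+u_a(2r_a-\lambda r_a^2).$$
Together, the last two displays give
$$(I-F)(r+r^{-1})\le u\,(\lambda+2r-\lambda r^2). \tag{8}$$
Equivalently, $h=\lambda+\lambda^{-1}-r-r^{-1}$ satisfies
$$(I-F)h\ge u\,(\lambda r-1)^2/\lambda\ge0 . \tag{9}$$
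Thus $h\ge0$, so every entry of $r$ lies between $\lambda$ and $\lambda^{-1}$. Also $h\le(\lambda-1)^2/\lambda$, because $r+r^{-1}\ge2$.

The proposition is trivial if $t_3=t_2$. Otherwise take $\lambda=t_3/t_2>1$ and put $\phi=\lambda h/(\lambda-1)^2$, so that $0\le\phi\le1$. Where $r\ge1$, we have $\lambda r-1\ge(\lambda-1)r$. Hence (9) gives
$$(I-F)\phi\ge u\,r^2\,\mathbf 1\{r\ge1\}.$$
Now apply (8) with $\lambda'=t_1/t_2\le1$ and the ratio $q=m(t_1)/m(t_2)$. Since $q\ge\lambda'$,
$$(I-F)(q+q^{-1})\le3uq .$$
By symmetry of $F$,
$$\bigl\langle uq\,r^2\mathbf 1\{r\ge1\}\bigr\rangle\le\bigl\langle(q+q^{-1})\,(I-F)\phi\bigr\rangle=\bigl\langle\phi\,(I-F)(q+q^{-1})\bigr\rangle\le3\langle uq\rangle .$$
The entries with $r<1$ add at most $\langle uq\rangle$. Since $uq=t_2m(t_1)$, the proposition follows. ∎

### C.2 A fall in most coordinates forces a large average

From now on, $S$ is a $K\times K$ matrix with entries in $(0,1]$ and smallest entry $s$, and
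$$\mathcal S=\frac1K\begin{pmatrix}0&S\\ S^\top&0\end{pmatrix}.$$
The indices $a,b$ range over all $2K$ rows and columns of $S$. We reserve $i$ for rows and $j$ for columns.

Summing $1=tm_a+m_a(\mathcal Sm)_a$ over rows, and then over columns, shows that $m$ has the same average on both sides. Hence $(\mathcal Sm)_a\le\langle m\rangle$, and (1) gives
$$t/2\le m_a(t)\le1/t,\qquad \langle m(t)\rangle\ge1/2\qquad(0<t\le1). \tag{10}$$
Let $\mathcal D\subset(0,1]$ be a set of $\ell$ integer powers of two.

**Lemma C.1.** *Fix $\theta\in\mathcal D$ and put*
$$\rho_a=\max_{t\in\mathcal D,\ t\ge\theta}\frac{m_a(t)}{m_a(\theta)}\ge1,\qquad\varepsilon=\langle1/\rho\rangle .$$
*Then $\langle m(\theta)\rangle\ge c\,(\ell\varepsilon)^{-3}$.*

*Proof.* By (10), we may assume $\varepsilon\le1/2$. All scales in this proof belong to $\mathcal D\cap[\theta,1]$. Write $m=m(\theta)$ and $r(t)=m(t)/m$, and define
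$$Q_a=m_a\max_{t\le t'}\frac{r_a(t')^2}{r_a(t)^2}.$$
Proposition 4.3 gives $\langle Q\rangle\le4\ell^2\langle m\rangle$.

Give the ordered pair $(a,b)$ the weight $m_a\mathcal S_{ab}m_b/(2K)$. Since $m_a(t)\le1/\theta$, we have $\theta m_a\le1/\rho_a$. The total weight is therefore $1-\theta\langle m\rangle\ge1-\varepsilon\ge1/2$.

Draw $(a,b)$ with probability proportional to its weight. Then $\mathbb Ef_a=\mathbb Ef_b\le2\langle f\rangle$ for every $f\ge0$. Moreover,
$$\mathbb E\frac1{m_am_b}\le2,\qquad \mathbb E[r_a(t)r_b(t)]\le2\langle m(t)\,\mathcal Sm(t)\rangle\le2 .$$
By Markov's inequality, each of the following four conditions fails with probability at most $1/5$. So some pair satisfies all of them:
$$\frac1{\rho_a}+\frac1{\rho_b}\le20\varepsilon,\qquad m_am_b\ge\frac1{10},\qquad\sum_tr_a(t)r_b(t)\le10\ell,\qquad Q_a+Q_b\le80\ell^2\langle m\rangle .$$

Let $t_a,t_b$ be scales attaining $\rho_a,\rho_b$, labeled so that $t_a\ge t_b$. The third condition gives $r_a(t_b)\le10\ell/\rho_b$. Using the scales $(\theta,t_b)$ for $b$ and $(t_b,t_a)$ for $a$, we obtain
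$$Q_b\ge m_b\rho_b^2,\qquad Q_a\ge\frac{m_a\rho_a^2\rho_b^2}{(10\ell)^2}.$$
The first two conditions now give $Q_aQ_b\ge c\,\ell^{-2}\varepsilon^{-6}$. The fourth gives $Q_aQ_b\le C\ell^4\langle m\rangle^2$. ∎

### C.3 The exponent

**Lemma C.2.** *Suppose $\mu>0$ and*
$$\mu\le S_{ij}\sum_{t\in\mathcal D}t\,m_i(t)\,m_j(t)\qquad\text{for every row } i \text{ and column } j. \tag{11}$$
*Then $\mu^7\le C\ell^{10}s^3$.*

*Proof.* Choose $(i_*,j_*)$ with $S_{i_*j_*}=s$, and put $\tau=s\ell/\mu$. By (11), some $\theta\in\mathcal D$ satisfies $\theta\,m_{i_*}(\theta)m_{j_*}(\theta)\ge1/\tau$. Since $\theta m(\theta)\le1$, both $m_{i_*}(\theta)$ and $m_{j_*}(\theta)$ are at least $1/\tau$.

For an index $a$, let $a^*$ be whichever of $i_*,j_*$ lies on the opposite side, and put $\gamma_a=K\mathcal S_{aa^*}\ge s$. Averaging equation (1) at $i_*$ and at $j_*$ gives
$$\theta+\langle\gamma\,m(\theta)\rangle\le\tau,\qquad\text{hence}\qquad\langle m(\theta)\rangle\le\ell/\mu . \tag{12}$$

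Now apply (11) to the pair $\{a,a^*\}$. The scales below $\theta$ contribute
$$\xi_a=\sum_{t\in\mathcal D,\ t<\theta}t\,\gamma_a\,m_a(t)\,m_{a^*}(t).$$
Equation (1) at $i_*$ and $j_*$ gives $\langle\xi\rangle\le\sum_{t\in\mathcal D,\,t<\theta}t\le\theta$. For the other scales, use $t\,m_{a^*}(t)\le1$. With $\rho$ as in Lemma C.1, this yields
$$\mu\le\xi_a+\ell\,\gamma_a\,m_a(\theta)\,\rho_a .$$
Divide by $\rho_a\ge1$, average over $a$, and use (12). We get $\mu\varepsilon\le\ell\tau$, that is, $\varepsilon\le\ell^2s/\mu^2$. Lemma C.1 and (12) then give
$$\frac\ell\mu\ge\langle m(\theta)\rangle\ge\frac{c\,\mu^6}{\ell^9s^3}.$$
This is the claim. ∎

## D Finite Width: Proof of Theorem 4.2

### D.1 Normalization

Put $S=T/T_{\max}$ and $s=T_{\min}/T_{\max}$. The identity $x^\top H_jx=\min_{y\in\mathbb R}\sum_iT_{ij}(x_i-y)^2$ shows that the spectrum of $H$ lies in $[T_{\min},T_{\max}]$. Testing with $Pe_i$ gives, for every $i$,
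$$\lambda_{\min}(H_j)\le2T_{ij},\qquad \lambda_{\max}(H_j)\ge T_{ij}\bigl(1-(d_j)_i\bigr).$$
If $d$ is the largest entry of $d_j$, then its smallest entry is at most $(1-d)/(K-1)$. Hence $\kappa\ge d(K-1)/2$, which forces $d\le1/2$. It follows that $\lambda_{\max}(H)\ge T_{\max}/2$ and
$$\kappa\le1/s\le4\kappa .$$
We may thus assume that $Ks^{25}$ exceeds any given absolute constant.

Divide $H$ by $KT_{\max}$. Regard $Z$ as a $K\times K$ matrix with columns in $\mathcal V$, and extend operators on $\mathcal V$ by zero on $\mathbf 1$. Then
$$\frac sKP\preceq H_j\preceq\frac1KP,\qquad H_je_i=\frac{S_{ij}}K(e_i-d_j),\qquad\|d_j\|^2\le\frac1{sK},\qquad\lambda_{\max}(H)\ge\frac1{2K}. \tag{13}$$
Let $t_0$ be the largest power of two with $t_0\le s^2$. Put $\mathcal D=\{t_0,2t_0,4t_0,\dots,1\}$, so that $\ell\le C\log(2\kappa)$. Write $\widehat v_i=\widehat V_{ii}$. By (3),
$$0\le(R_j(t))_{ii}\le\mathbb E[\widehat v_i\widehat w_j],\qquad 0\preceq R_j(t)\preceq t^{-2}I .$$

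### D.2 Moderate scales

**Lemma D.1.** *For $t_0\le t\le1$, we have $\mathbb E[\widehat v_i\widehat w_j]\le5\,m_i(t)m_j(t)$.*

*Proof.* Let $\mathcal Z=\left(\begin{smallmatrix}0&Z\\ Z^\top&0\end{smallmatrix}\right)$, acting on $\mathcal V\oplus\mathbb R^K$. Up to a factor $\mathrm i$, each of $\widehat v_i$, $\widehat w_j$ and $G_{ij}$ is a matrix element of $(\mathcal Z-\mathrm it)^{-1}$ between vectors of norm at most one. Each is therefore $t^{-2}$-Lipschitz in $Z$, and by (G2) has variance at most $\delta=1/(Kt^4)$. Also $\mathbb EG_{ij}=0$, because $G$ is odd in $Z$.

Put $v_i=\mathbb E\widehat v_i$ and $w_j=\mathbb E\widehat w_j$. Then (3) gives $|(R_j(t))_{ii}-v_iw_j|\le2\delta$. By (2) and (13),
$$\Bigl|\mathbb E[G_{ij}Z_{ij}]-\frac{S_{ij}}Kv_iw_j\Bigr|\le\frac1K\Bigl(2\delta+\frac1{t^2\sqrt{sK}}\Bigr).$$
On the other hand, there are exact identities
$$\sum_jG_{ij}Z_{ij}=1-\frac1K-t\widehat v_i,\qquad\sum_iG_{ij}Z_{ij}=1-t\widehat w_j .$$
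So the positive vector $y=(v,w)$ satisfies
$$\bigl|y_a\bigl(t+(\mathcal Sy)_a\bigr)-1\bigr|\le\frac4{t^4\sqrt{sK}}\le\frac{t^2}4 . \tag{14}$$
The last step uses $t\ge s^2/2$ and the lower bound on $Ks^{25}$.

Let $\omega=\max_a\max(y_a/m_a,\,m_a/y_a)$. There are two cases.

- If the maximum is attained with $y_a=\omega m_a$, then $y\ge m/\omega$ and (14) give $(\omega-1)\,tm_a\le t^2/4$.
- If it is attained with $y_a=m_a/\omega$, then $y\le\omega m$ and (14) give $(1-1/\omega)\,tm_a\le t^2/4$.

In both cases (10) yields $\omega\le2$. Finally, $\delta\le t^2/4\le m_im_j$, so $\mathbb E[\widehat v_i\widehat w_j]\le v_iw_j+\delta\le5m_im_j$. ∎

### D.3 Small scales

The exact polar factor is sensitive to arbitrarily small singular values, so the scales below $t_0$ need a separate estimate.

**Lemma D.2.** $\displaystyle\int_0^{t_0}(R_j(t))_{ii}\,dt\le C$.

*Proof.* Put $t_*=K^{-3/5}\le t_0$, and first let $t_*\le t\le1$.

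*A lower bound on the resolvent trace.* Define $N=t\operatorname{tr}\widehat V$ and $\Pi_j=t^2M_j$. Then $0\preceq\Pi_j\preceq I$, and
$$t\sum_j\widehat w_j=N+1,\qquad\widehat w_j=\frac t{t^2+z_j^\top\Pi_jz_j},\qquad N\le\operatorname{tr}\Pi_j\le N+1 .$$
By Jensen's inequality and (13), the number $\zeta=(\mathbb EN+1)/(Kt)$ satisfies $\zeta\ge1/(t+\zeta)$. Hence $\zeta\ge0.6$.

The function $f=\sqrt{2N+1}=t\|(\mathcal Z-\mathrm it)^{-1}\|_F$ is $\sqrt2/t$-Lipschitz in $Z$. We have $\mathbb Ef^2\ge Kt$ and $\operatorname{Var}f\le2/(Kt^2)\le Kt/10$. So (G2) gives
$$\mathbb P(N<Kt/8)\le e^{-cK^2t^3}\le e^{-cK^{1/5}}. \tag{15}$$

*Second moments.* The rows admit a formula like the one for $\widehat w_j$. Put $u=Pe_i/\|Pe_i\|$, $x=Z^\top u$, $Z'=(P-uu^\top)Z$ and $\Pi=t^2(Z'^\top Z'+t^2)^{-1}$. The Schur complement formula gives
$$\widehat v_i\le u^\top\widehat Vu=\frac t{t^2+x^\top\Pi x},\qquad 0\preceq\Pi\preceq I,\qquad\operatorname{tr}\Pi\ge N .$$
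Given $Z'$, the vector $x$ is Gaussian with covariance at least $(s/K)I$. The same holds on $\mathcal V$ for $z_j$, given $Z_{-j}$.

Apply Lemma A.2 conditionally when the trace of $\Pi$, or of $\Pi_j$, is at least $Kt/8$. Otherwise use $\widehat v_i,\widehat w_j\le1/t$ and (15). This gives $\mathbb E\widehat v_i^2\le C/s^2$ and $\mathbb E\widehat w_j^2\le C/s^2$. Hence
$$\int_{t_*}^{t_0}(R_j(t))_{ii}\,dt\le Ct_0/s^2\le C .$$

*Scales below $t_*$.* Both $t\widehat v_i$ and $t\widehat w_j$ are nondecreasing in $t$. So $(R_j(t))_{ii}\le Ct_*^2/(st)^2$ for $t\le t_*$. The trace bound in (2), together with (13), also gives $(R_j(t))_{ii}\le K/s$. Therefore
$$\int_0^{t_*}(R_j(t))_{ii}\,dt\le\int_0^\infty\min\Bigl(\frac Ks,\frac{Ct_*^2}{s^2t^2}\Bigr)dt\le Cs^{-3/2}K^{-1/10}\le C .$$
This proves the lemma. ∎

### D.4 Completion of the proof

Both $\widehat v_i/t$ and $\widehat w_j/t$ are nonincreasing in $t$. By Lemma D.1, the integral of $(R_j(\cdot))_{ii}$ over $[t,2t]$ is at most $20\,t\,m_i(t)m_j(t)$ for each $t\in\mathcal D$. The scales above $1$ contribute at most $1$, and those below $t_0$ contribute at most $C$ by Lemma D.2. Since $m_i(1)m_j(1)\ge1/4$, we conclude that
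$$(R_j)_{ii}\le C\sum_{t\in\mathcal D}t\,m_i(t)\,m_j(t).$$

Let $\lambda=\lambda_{\min}(RH)$, so that $R_j\succeq\lambda H_j^{-1}$ on $\mathcal V$. For $x=Pe_i$, Cauchy–Schwarz and (13) give
$$(R_j)_{ii}\ge\lambda\,\frac{\|x\|^4}{x^\top H_jx}\ge\frac{K\lambda}{4S_{ij}} .$$
Thus (11) holds with $\mu=cK\lambda$, and Lemma C.2 yields
$$K\lambda_{\min}(RH)\le C\,\ell^{10/7}s^{3/7}.$$
By (4) and (13), $K\lambda_{\max}(RH)\ge c$. Dividing, and using $s\le1/\kappa$ and $\ell\le C\log(2\kappa)$, gives
$$\kappa_{\rm M}\ge\frac{c\,\kappa^{3/7}}{\log^{10/7}(2\kappa)} .$$
This proves Theorem 4.2. ∎
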